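\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\CPC}{\mathsf{C}_{\mathrm{PC}}}
\newcommand{\CPIR}{\mathsf{C}_{\mathrm{PIR}}}

\begin{document}
\sloppy
\title{On the Capacity of Private Computation with Many Nonuniform
Functions and Sufficiently Many Replicated Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private computation (PC) of one of several candidate functions of
$f$ messages over $\F_q$ that are replicated on $n$ noncolluding databases,
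for a large message size. Obead, Lin, Rosnes, and Kliewer found the capacity
when the candidates are the messages and one additional function. We find it
when the candidates are the messages and \emph{any number} of additional
functions, provided that each additional function has $q$-ary entropy at most
$h<1$ and $n\geq4/(1-h)^2$. The optimal download is then that of private
retrieval of the messages alone. In particular, with the messages among the
candidates, we obtain the exact capacity of private monomial computation for
every number of messages and every degree, once $n$ reaches a constant that
depends only on the field: $93$ suffices for $\F_2$ and $409$ for $\F_3$.
These results follow from an achievable rate for general candidate functions
under a condition on their entropies, which contains the rate of Obead
\emph{et al.}\ as a special case. For every $n\geq2$, we also improve their
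rate when the candidates are the messages and sufficiently many functions of
entropy at most $h<1$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Private information retrieval (PIR) \cite{Chor95} lets a user fetch a message
from a set of databases without any one of them learning which message is
wanted. For long messages the download dominates the communication, and the
largest ratio of message size to download is called the capacity. For $f$
independent messages replicated on $n$ noncolluding databases, Sun and Jafar
\cite{SunJafar17} showed that it is
\begin{equation*}
  \CPIR=\Bigl(1+\frac1n+\cdots+\frac1{n^{f-1}}\Bigr)^{-1}.
\end{equation*}

In \emph{private computation (PC)} \cite{SunJafar19,Mirmohseni18}, the user
wants one of $\mu$ candidate functions of the messages. The capacity is known
for linear functions and for two arbitrary functions \cite{SunJafar19}, and
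Chen, Wang, and Jafar \cite{Chen18} proved a general converse. Obead, Lin,
Rosnes, and Kliewer \cite{Obead19} gave an achievable rate for arbitrary
functions. It meets the converse when the candidates are the $f$ messages and
one more function, but falls short as soon as a second nonconstant function
is added. They asked for a scheme that attains the converse, in particular
for private monomial computation (PMC). Yakimenka, Lin, and Rosnes
\cite{Yakimenka20} found the PMC capacity in the limit of a large field,
under a condition on its characteristic. D{\ae}hli \emph{et al.}\
\cite{Daehli24} optimized the order of the functions in the converse for
quadratic monomials, with the rate of \cite{Obead19} as the best known lower
bound. Polynomial computation from coded storage is treated in
\cite{Karpuk18,Raviv20,Obead22}.

In this work we extend the achievability theorem of \cite{Obead19}. There,
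only the candidate with the smallest entropy is served without a term of its
own in the download cost. We show that the same can be done for \emph{all}
candidates that follow a gap in the list of entropies, and that the required
relative gap is $O(1/\sqrt n)$ however many candidates there are. Hence, if
the candidates are the messages and any nonuniformly distributed functions,
the converse is attained for all sufficiently large $n$. This is an exact
result for a fixed field and a finite number of messages, and it needs no
algebraic structure in the functions. For PMC, the required $n$ depends on
neither the number of messages nor the degree. For smaller $n$, a variant of
the scheme removes a constant fraction of the excess download when the
additional functions are numerous and their entropies are bounded away from
one.

The scheme adds the answers of a second protocol, which serves the
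low-entropy functions, to the answers of a PIR protocol for the other
functions. Each database computes its second answer from a small part of the
data. As a result, the one piece of that answer for which there is no room
can be recomputed by the user from symbols that are downloaded anyway.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We write $[a]\triangleq\{1,\ldots,a\}$ and
$[a:b]\triangleq\{a,\ldots,b\}$, and $\Z_b$ denotes the integers modulo $b$.
The $u$-th unit vector is $\bm e_u$, and $\bm z^{u\to a}$ is the vector
$\bm z$ with its $u$-th entry replaced by $a$. Two vectors are
\emph{neighbors} if they differ in exactly one entry. Strings over $\F_q$ of
unequal length are added after padding the shorter ones with zeros. Entropies
$\HH(\cdot)$ are in $q$-ary units, $X\sim Y$ means equality in distribution,
and $X^{\mathcal S}\triangleq\{X^{(v)}\colon v\in\mathcal S\}$.

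\subsection{Problem Statement}
\label{sec:model}

We use the model of \cite{Obead19}. Each of $n\geq2$ noncolluding databases,
indexed by $j\in\Z_n$, stores the messages $\bm W^{(1)},\ldots,\bm W^{(f)}$.
A message has $\beta\LL$ symbols, and all symbols are independent and uniform
over $\F_q$. The public candidate functions
$\phi^{(v)}\colon\F_q^f\to\F_q$, $v\in[\mu]$, are applied at every
\emph{position} $i\in[\beta\LL]$:
\begin{equation*}
  X^{(v)}_i\triangleq\phi^{(v)}\bigl(W^{(1)}_i,\ldots,W^{(f)}_i\bigr).
\end{equation*}
The resulting vector $\bm X^{(v)}$ consists of independent copies of a random
variable $X^{(v)}$. We put $\HH_v\triangleq\HH(X^{(v)})$, exclude constant
functions, and order the candidates so that
\begin{equation*}
  1\geq\HH_1\geq\HH_2\geq\cdots\geq\HH_\mu\triangleq\HH_{\min}>0.
\end{equation*}
A candidate is \emph{nonuniform} if its entropy is less than $1$. If the
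messages are among the candidates, they are listed first, and the other
candidates are called \emph{additional}.

To compute $\bm X^{(v)}$, the user sends a query $Q_j^{(v)}$ to each database
$j$. The queries are jointly independent of the messages, and the answer
$A_j^{(v)}$ is determined by $Q_j^{(v)}$ and the messages. For all
$v,v'\in[\mu]$ and $j\in\Z_n$ we require
\begin{align*}
  &\text{[Privacy]}\\
  &\qquad\bigl(Q_j^{(v)},A_j^{(v)},\bm X^{[\mu]}\bigr)\sim
    \bigl(Q_j^{(v')},A_j^{(v')},\bm X^{[\mu]}\bigr),\\
  &\text{[Recovery]}\\
  &\qquad\HH\bigl(\bm X^{(v)}\bigm|(A_l^{(v)},Q_l^{(v)})_{l\in\Z_n}\bigr)
    =o(\LL),
\end{align*}
where $\beta$ is fixed and $\LL\to\infty$.

\begin{definition}[PC rate and capacity \cite{Chen18,Obead19}]
  A protocol that downloads $\DD$ symbols in total has rate
  $\RR\triangleq\beta\LL\HH_{\min}/\DD$. The PC capacity $\CPC$ is the
  supremum of the rates of all protocols. We call a rate achievable if it can
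  be approached arbitrarily closely.
\end{definition}

\section{A Converse Bound and an Achievable Scheme}
\label{sec:main}

We first recall the known converse (Theorem~\ref{thm:converse}). We then
state the new rates (Theorems~\ref{thm:main} and~\ref{thm:alln}) and the
resulting capacity (Corollary~\ref{cor:capacity}), and finally give the
schemes.

\subsection{Converse Bound}

\begin{theorem}[{\cite[Thm.~1]{Chen18}, \cite[Thm.~1]{Obead19}}]
  \label{thm:converse}
  For any $\mu$ candidate functions,
  \begin{equation}
    \CPC\leq\frac{\HH_{\min}}
    {\sum_{v=1}^{\mu}n^{-(v-1)}\HH\bigl(X^{(v)}\bigm|X^{[v-1]}\bigr)},
    \label{eq:converse}
  \end{equation}
  where $X^{[0]}$ is empty. If the messages are among the candidates, the
  right-hand side is $\HH_{\min}\CPIR$.
\end{theorem}

\subsection{Achievability}

For $k\in[\mu-1]$ and $t\in[2:n]$, let $m\triangleq\mu-k$ and
\begin{align}
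  \tau&\triangleq t\Bigl[1-\Bigl(1-\frac1t\Bigr)^{m}\Bigr]
    =\sum_{i=0}^{m-1}\Bigl(1-\frac1t\Bigr)^{i},\label{eq:tau}\\
  \delta_{k,t}&\triangleq\sum_{v=k+2}^{\mu}\frac{\HH_v}{t^{v-k-1}}
    +\frac{\tau-1}{n-1}\HH_k.\label{eq:delta}
\end{align}
Since $1\leq\tau\leq m$ and $\tau<t$, we have
\begin{equation}
  \delta_{k,t}\leq\frac{\HH_{k+1}}{t-1}+\frac{\min\{t,m\}-1}{n-1}\HH_k.
  \label{eq:deltabound}
\end{equation}

\begin{theorem}
  \label{thm:main}
  Consider $n\geq2$ noncolluding replicated databases and $\mu\geq2$
  arbitrary candidate functions. If $k\in[\mu-1]$ and $t\in[2:n]$ satisfy
  \begin{equation}
    \HH_k-\HH_{k+1}\geq\delta_{k,t},
    \label{eq:gap}
  \end{equation}
  then, as $\LL\to\infty$, the following PC rate is achievable:
  \begin{equation}
    \RR=\frac{\HH_{\min}}
    {\displaystyle\sum_{v=1}^{k}\frac{\HH_v}{n^{v-1}}
      +\frac{\tau}{n^{k}}
      \Bigl[\HH\bigl(X^{[\mu]}\bigr)-\sum_{v=1}^{k}\HH_v\Bigr]}.
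    \label{eq:rate}
  \end{equation}
\end{theorem}

\begin{corollary}
  \label{cor:capacity}
  Suppose that $X^{(1)},\ldots,X^{(k)}$, $k<\mu$, are independent and
  determine the other candidates. If \eqref{eq:gap} holds for some
  $t\in[2:n]$, then
  \begin{equation}
    \CPC=\frac{\HH_{\min}}{\sum_{v=1}^{k}n^{-(v-1)}\HH_v}.
    \label{eq:capacity}
  \end{equation}
  Such a $t$ exists if $\HH_{k+1}\leq h\HH_k$ for some $h<1$ and
  \begin{equation}
    n\geq\min\Bigl\{\frac{4}{(1-h)^2},\ \frac{\mu-k}{1-h}\Bigr\}.
    \label{eq:threshold}
  \end{equation}
  In particular, if the candidates are the $f$ messages and any number of
  functions of entropy at most $h<1$, then $\CPC=\HH_{\min}\CPIR$ for all
  $n\geq4/(1-h)^2$.
\end{corollary}

\begin{IEEEproof}
  The bracket in \eqref{eq:rate} vanishes, and both \eqref{eq:converse} and
  \eqref{eq:rate} reduce to \eqref{eq:capacity}. For the second claim, by
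  \eqref{eq:deltabound} it suffices to find $t\in[2:n]$ with
  \begin{equation}
    \frac{h}{t-1}+\frac{\min\{t,m\}-1}{n-1}\leq1-h.
    \label{eq:sufficient}
  \end{equation}
  If $n\geq m/(1-h)$, take $t=n$. If $n\geq4/(1-h)^2$, take
  $t-1=\lceil2h/(1-h)\rceil$. Then $1\leq t-1<(1+h)/(1-h)$, while
  \begin{equation*}
    n-1\geq\frac{(3-h)(1+h)}{(1-h)^2}\geq\frac{2(1+h)}{(1-h)^2}.
  \end{equation*}
  Hence $t\leq n$, and each term on the left of \eqref{eq:sufficient} is at
  most $(1-h)/2$.
\end{IEEEproof}

When the messages are candidates, part of the gain remains even if
\eqref{eq:gap} fails.

\begin{theorem}
  \label{thm:alln}
  Let $n\geq2$ and $\mu\geq f+2$, and let the messages be among the
  candidates. For $t\in[2:n]$, put
  \begin{equation*}
    \eta\triangleq\min\Bigl\{1,\frac{1-\HH_{f+1}}{\delta_{f,t}}\Bigr\}.
  \end{equation*}
  Then, as $\LL\to\infty$, the following PC rate is achievable:
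  \begin{equation}
    \RR=\frac{\HH_{\min}}
    {\CPIR^{-1}+(1-\eta)\sum_{v=f+1}^{\mu}n^{-(v-1)}\HH_v}.
    \label{eq:alln}
  \end{equation}
\end{theorem}

\begin{remark}\leavevmode
  \label{rem:cases}
  \begin{itemize}
  \item For $k=\mu-1$ we have $\tau=1$ and $\delta_{k,t}=0$. Thus
    \eqref{eq:gap} always holds, and \eqref{eq:rate} is exactly the rate of
    \cite[Thm.~2]{Obead19}. The new cases are $k\leq\mu-2$.
  \item There are finitely many functions $\F_q^f\to\F_q$. For large enough
    $n$, Corollary~\ref{cor:capacity} therefore applies to the messages
    together with all nonconstant nonuniform functions at once.
  \item Three databases can already suffice. With $n=3$ and $t=2$,
    \eqref{eq:sufficient} holds for $h=1/4$. Any number of functions of
    entropy at most $1/4$ can then be added to the messages at no cost in
    download.
  \end{itemize}
\end{remark}

\subsection{Achievable Scheme for Theorem~\ref{thm:main}}
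\label{sec:scheme}

The scheme uses one family of sums twice. This family is a coordinate form of
the PIR scheme with index assignment of \cite{SunJafar19}, with zero padding
as in \cite{Obead19} and with queries of the type used in \cite{Tian19}.

Let $b\geq2$ and $d\geq1$. For $u\in[d]$ and $\bm z\in\Z_b^d$, let
$Y^{(u)}_{\bm z}$ be a string of length $\ell_u$, where
$\ell_1\geq\cdots\geq\ell_d$ are multiples of $b-1$. Cut it into equal pieces
$Y^{(u)}_{\bm z}[a]$, $a\in\Z_b\setminus\{0\}$. For an \emph{offset}
$\bm r\in\Z_b^d$ and for $\bm z\in\Z_b^d$, define
\begin{equation}
  S_{\bm r,\bm z}\triangleq\sum_{u\colon z_u\neq r_u}
  Y^{(u)}_{\bm z^{u\to r_u}}[z_u-r_u].
  \label{eq:sums}
\end{equation}

\begin{lemma}
  \label{lem:sums}
  For every offset $\bm r$, the following hold.
  \begin{enumerate}
  \item[(a)] $S_{\bm r,\bm r}$ is empty, and every other $S_{\bm r,\bm z}$
    has length at least $\ell_d/(b-1)$. Their total length is
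    $\sum_{u=1}^{d}b^{d-u}\ell_u$.
  \item[(b)] The sums $S_{\bm r,\bm z}$ at the neighbors $\bm z$ of $\bm r$
    are exactly the pieces of $Y^{(1)}_{\bm r},\ldots,Y^{(d)}_{\bm r}$.
  \item[(c)] The sums with offset $\bm r$ involve only strings whose
    subscript agrees with $\bm r$ in at least one entry.
  \item[(d)] For each $u\in[d]$, all strings $Y^{(u)}_{\bm z}$ are determined
    by the differences
    $S_{\bm r+j\bm e_u,\bm z'}-S_{\bm r+j'\bm e_u,\bm z'}$, where
    $j,j'\in\Z_b$ and $\bm z'\in\Z_b^d$.
  \end{enumerate}
\end{lemma}

\begin{IEEEproof}
  There are $(b-1)b^{d-u}$ vectors $\bm z$ that first differ from $\bm r$ in
  entry $u$, and their sums have length $\ell_u/(b-1)$. This gives (a).
  Part (b) is the identity $S_{\bm r,\bm r+a\bm e_u}=Y^{(u)}_{\bm r}[a]$, and
  (c) is immediate from \eqref{eq:sums}. For (d), fix $\bm z$ and $a\neq0$,
  and put $j=z_u-r_u$ and $\bm z'=\bm z+a\bm e_u$. The terms of
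  \eqref{eq:sums} with index other than $u$ do not depend on entry $u$ of the
  offset. The term with index $u$ is $Y^{(u)}_{\bm z}[a]$ in
  $S_{\bm r+j\bm e_u,\bm z'}$ and is absent from
  $S_{\bm r+(j+a)\bm e_u,\bm z'}$. The difference of these two sums is
  therefore $Y^{(u)}_{\bm z}[a]$, padded with zeros.
\end{IEEEproof}

We use \eqref{eq:sums} with $b=n$ for the first $k$ functions and with $b=t$
for the last $m$ functions. In the second use, each part of the data is
served by $t$ cyclically consecutive databases, an arrangement from
storage-constrained PIR \cite{Attia20,Woolsey19}. The second family of sums
is then added to the first. We call the added strings \emph{piggybacks},
after the related device for storage codes in \cite{Rashmi17}.

\subsubsection{Segments, Cells, and Compression}
Condition \eqref{eq:gap} is equivalent to
$\sum_{v>k}t^{-(v-k-1)}\HH_v\leq\frac{n-\tau}{n-1}\HH_k$, where $n-\tau>0$.
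Choose rational numbers $h_0>\HH(X^{[\mu]})$ and $h_v>\HH_v$, $v\in[\mu]$,
with $h_1\geq\cdots\geq h_\mu$ and
\begin{equation}
  \sum_{v=k+1}^{\mu}\frac{h_v}{t^{v-k-1}}\leq\frac{n-\tau}{n-1}h_k.
  \label{eq:room}
\end{equation}
They can be taken arbitrarily close to the entropies: fix $h_1,\ldots,h_k$
first, and then take the other $h_v$ close enough to $\HH_v$. We let $\LL$ run
through the multiples of a fixed integer, so that all lengths below are
integers.

Divide the positions into $n^k$ \emph{segments}, indexed by $\bm z\in\Z_n^k$.
Divide each segment into \emph{cells} of $\LL$ positions, indexed by
\begin{equation*}
  c=(i,\bm w)\in\mathcal C\triangleq\Z_n\times\Z_t^m.
\end{equation*}
Thus $\beta=n^{k+1}t^m$. The cells with first index $i$ form \emph{group} $i$
of the segment.

By the source coding theorem, the values of function $v$ on a cell have a
fixed-length description of $h_v\LL$ symbols, and the values of all $\mu$
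functions on a cell have a \emph{joint description} of $h_0\LL$ symbols, with
decoding error probabilities that vanish as $\LL\to\infty$. All parties use
the same deterministic codes. Let $Y^{(v)}_{\bm z,c}$ be the description of
function $v$ on cell $c$ of segment $\bm z$. We form two kinds of sums.
\begin{itemize}
\item For a fixed $c$, the \emph{outer sums} $S^{c}_{\bm r,\bm z}$ are the
  sums \eqref{eq:sums} with $(b,d)=(n,k)$ for the strings
  $Y^{(u)}_{\bm z,c}$, $u\in[k]$, $\bm z\in\Z_n^k$.
\item For a fixed segment $\bm z$ and group $i$, the \emph{inner sums}
  $T^{\bm z,i}_{\bm\rho,\bm w}$ are the sums \eqref{eq:sums} with
  $(b,d)=(t,m)$ and offset $\bm\rho$ for the strings
  $Y^{(k+u)}_{\bm z,(i,\bm w)}$, $u\in[m]$, $\bm w\in\Z_t^m$.
\end{itemize}
An outer sum runs across segments, whereas an inner sum stays within one
segment.

\subsubsection{Answers}
A query is a tuple
\begin{equation*}
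  (\bm r,\omega,\bm\rho_0,\ldots,\bm\rho_{t-1})\in
  \mathcal Q\triangleq\Z_n^k\times\Z_n\times(\Z_t^m)^t.
\end{equation*}
It prescribes the outer offset $\bm r$ and, for $s\in[0:t-1]$, the inner
offset $\bm\rho_s$ in group $\omega+s$. These $t$ groups are distinct because
$t\leq n$. The set of \emph{plain} cells is
\begin{multline*}
  \mathcal I\triangleq\bigl\{(\omega+s,\bm w)\colon s\in[0:t-1],\\
  \bm w\text{ agrees with }\bm\rho_s\text{ in some entry}\bigr\}.
\end{multline*}
It has $t[t^m-(t-1)^m]=\tau t^m$ elements, so $(n-\tau)t^m$ cells are not
plain.

For each segment $\bm z$, the database concatenates the inner sums
$T^{\bm z,\omega+s}_{\bm\rho_s,\bm w}$, $s\in[0:t-1]$, $\bm w\in\Z_t^m$, in a
fixed order. By Lemma~\ref{lem:sums}(a) and \eqref{eq:room}, the result has
length
\begin{equation}
  t^m\LL\sum_{v=k+1}^{\mu}\frac{h_v}{t^{v-k-1}}
  \leq(n-\tau)t^m\,\frac{h_k\LL}{n-1}.
  \label{eq:fit}
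\end{equation}
After zero padding, it is cut into piggybacks $M_{\bm z,c}$ of length
$h_k\LL/(n-1)$, one for each $c\notin\mathcal I$. For $c\in\mathcal I$ we set
$M_{\bm z,c}=0$. The piggybacks have two properties, the second by
Lemma~\ref{lem:sums}(c).
\begin{itemize}
\item[(P1)] They do not depend on $\bm r$.
\item[(P2)] Given the query, those of segment $\bm z$ are determined by the
  function values on the plain cells of that segment.
\end{itemize}

The database now forms the array
\begin{equation}
  B_{\bm z,c}\triangleq S^{c}_{\bm r,\bm z}+M_{\bm z,c},
  \qquad\bm z\in\Z_n^k,\ c\in\mathcal C,
  \label{eq:array}
\end{equation}
illustrated in Table~\ref{tab:array}. Its answer consists of
\begin{itemize}
\item the joint description of each plain cell of segment $\bm r$, and
\item all $B_{\bm z,c}$ with $\bm z\neq\bm r$, except those for which $c$ is
  plain and $\bm z$ is a neighbor of $\bm r$.
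\end{itemize}

\begin{table}[t]
  \centering
  \caption{The entries $B_{\bm z,c}$ for $n=k=2$ and a cell $c$ that is not
  plain, when the first function is desired. The index $c$ is omitted.
  Entries in parentheses are recomputed by the user.}
  \label{tab:array}
  \renewcommand{\arraystretch}{1.45}
  \begin{tabular}{ccc}
    \toprule
    $\bm z$ & offset $\bm r=00$ & offset $\bm r=10$\\
    \midrule
    $00$ & $(M_{00})$ & $Y^{(1)}_{10}+M_{00}$\\
    $10$ & $Y^{(1)}_{00}+M_{10}$ & $(M_{10})$\\
    $01$ & $Y^{(2)}_{00}+M_{01}$ & $Y^{(1)}_{11}+Y^{(2)}_{00}+M_{01}$\\
    $11$ & $Y^{(1)}_{01}+Y^{(2)}_{10}+M_{11}$ & $Y^{(2)}_{10}+M_{11}$\\
    \bottomrule
  \end{tabular}
\end{table}

\subsubsection{Queries}
The user draws $\bm r\in\Z_n^k$, $\omega\in\Z_n$, and $\bm\xi_i\in\Z_t^m$,
$i\in\Z_n$, independently and uniformly. For $v\leq k$, database $j$ receives
\begin{equation}
  Q_j^{(v)}=\Bigl(\bm r+j\bm e_v,\ \omega,\
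  \bigl(\bm\xi_{\omega+s}\bigr)_{s=0}^{t-1}\Bigr).
  \label{eq:queryouter}
\end{equation}
For $v=k+u$ with $u\in[m]$, it receives
\begin{equation}
  Q_j^{(v)}=\Bigl(\bm r,\ \omega+j,\
  \bigl(\bm\xi_{\omega+j+s}+s\bm e_u\bigr)_{s=0}^{t-1}\Bigr).
  \label{eq:queryinner}
\end{equation}

\subsubsection{Recovery and Privacy}
In both \eqref{eq:queryouter} and \eqref{eq:queryinner}, the first two
components are independent and uniform. Given these, the inner offsets are
fixed translates of $t$ distinct variables $\bm\xi_i$, so they too are
independent and uniform. Hence $Q_j^{(v)}$ is uniform over $\mathcal Q$ for
every $v$ and $j$. The query is independent of the messages and the answer
rule does not involve $v$, so the privacy condition holds.

For recovery, assume that every description decodes correctly. The number of
descriptions does not depend on $\LL$, so the probability of this event tends
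to one.

The user first completes the array \eqref{eq:array} of each database.
Consider a database whose outer offset is $\bm r'$. Its joint descriptions
give all function values on its plain cells of segment $\bm r'$. Re-encoding
these values gives the omitted entries at the neighbors of $\bm r'$, by
Lemma~\ref{lem:sums}(b). By (P2), it also gives the entries
$B_{\bm r',c}=M_{\bm r',c}$ for all $c$. Thus the user knows all $n$ arrays
in full. There are now two cases.
\begin{itemize}
\item Let $v\leq k$. The queries \eqref{eq:queryouter} differ only in their
  outer offsets, so by (P1) all databases use the same piggybacks. The
  difference of the entries $B_{\bm z,c}$ of two databases is therefore the
  difference of their outer sums. Lemma~\ref{lem:sums}(d), applied for each
  $c$, gives every $Y^{(v)}_{\bm z,c}$.
\item Let $v=k+u$. Under \eqref{eq:queryinner}, all databases have the same
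  outer sums. Group $i$ is served by the databases $j=i-\omega-s$,
  $s\in[0:t-1]$, with inner offsets $\bm\xi_i+s\bm e_u$. The $u$-th entries
  of these offsets run through $\Z_t$, so every cell $(i,\bm w)$ is plain for
  at least one database. That database reveals the outer sums of the cell
  without piggybacks. The user subtracts them from all arrays and obtains all
  piggybacks, and hence the inner sums
  $T^{\bm z,i}_{\bm\xi_i+s\bm e_u,\bm w}$ for all $\bm z$, $i$, $s$, and
  $\bm w$. Lemma~\ref{lem:sums}(d), applied for each $(\bm z,i)$, gives every
  $Y^{(v)}_{\bm z,c}$.
\end{itemize}
In both cases the user decodes $\bm X^{(v)}$ with vanishing error
probability, and Fano's inequality yields the recovery condition.

\subsubsection{Achievable Rate}
By Lemma~\ref{lem:sums}(a), an outer sum with $\bm z\neq\bm r$ is at least as
long as a piggyback. Adding the piggybacks therefore does not lengthen any
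transmitted entry, and for each $c$ the entries with $\bm z\neq\bm r$ have
total length $\LL\sum_{v\leq k}n^{k-v}h_v$. For each plain cell, entries of
total length $\LL\sum_{v\leq k}h_v$ are replaced by $h_0\LL$ symbols. Summing
over the $nt^m$ cells and the $n$ databases gives
\begin{align*}
  \frac{\DD}{\beta\LL}
  &=\frac{n}{n^{k+1}t^m}\biggl[nt^m\sum_{v=1}^{k}n^{k-v}h_v
    +\tau t^m\Bigl(h_0-\sum_{v=1}^{k}h_v\Bigr)\biggr]\\
  &=\sum_{v=1}^{k}\frac{h_v}{n^{v-1}}
    +\frac{\tau}{n^k}\Bigl(h_0-\sum_{v=1}^{k}h_v\Bigr).
\end{align*}
Letting $h_0\to\HH(X^{[\mu]})$ and $h_v\to\HH_v$ proves
Theorem~\ref{thm:main}.\hfill\IEEEQED

\subsection{Achievable Scheme for Theorem~\ref{thm:alln}}
\label{sec:scheme2}

If $\eta=0$, the claim follows from Theorem~\ref{thm:main} with $k=\mu-1$,
since the bracket in \eqref{eq:rate} is then at most $\HH_\mu$. Let $\eta>0$,
put $k=f$, and fix a rational $y\in(0,\eta)$. We use piggybacks for the
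additional functions on a fraction $y$ of the positions only.

Since $y\delta_{f,t}<1-\HH_{f+1}$, there are nonincreasing rational numbers
$h_v>\HH_v$, $v>f$, arbitrarily close to the entropies, such that
$\bar h\triangleq h_{f+1}<1$ and
\begin{equation}
  \sum_{v=f+2}^{\mu}\frac{h_v}{t^{v-f-1}}+\frac{\tau-1}{n-1}
  \leq\frac{1-\bar h}{y}.
  \label{eq:room2}
\end{equation}
Let the messages have $P=n^{f+1}t^m\LL/y$ positions, scaling $\LL$ so that
all lengths are integers. Put $\lambda\triangleq(1-\bar h)(1-y)/y$, and split
the positions into three classes.
\begin{itemize}
\item $yP$ \emph{active} positions form the segments and cells of
  Section~\ref{sec:scheme}.
\item $(1-\bar h)(1-y)P$ \emph{spare} positions form $n$ further cells in
  each segment. These are indexed by $\Z_n$ and have $\lambda t^m\LL$
  positions each.
\item $\bar h(1-y)P$ \emph{residual} positions remain.
\end{itemize}
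The user runs two protocols with independent randomness.

The first is the protocol of Section~\ref{sec:scheme} on the active and spare
cells, with the same queries. Messages are left uncompressed, and the joint
description of a cell is the list of its message symbols. Outer sums are
formed for all cells, and inner sums for the active cells only. A database
whose query has second component $\omega$ treats spare cell $\omega$ as
plain, and uses the other $n-1$ spare cells for further piggybacks of length
$\lambda t^m\LL/(n-1)$ each. The room available in \eqref{eq:fit} becomes
\begin{equation*}
  t^m\LL\Bigl(\frac{n-\tau}{n-1}+\lambda\Bigr)
  =t^m\LL\Bigl(\bar h+\frac{1-\bar h}{y}-\frac{\tau-1}{n-1}\Bigr),
\end{equation*}
which suffices by \eqref{eq:room2}. Properties (P1) and (P2) still hold, and
under \eqref{eq:queryinner} each spare cell is plain for exactly one
database. The recovery argument therefore applies unchanged. It yields a
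desired message on the active and spare positions, or a desired additional
function on the active positions. A joint description is now exactly as long
as the entries it replaces, so by Lemma~\ref{lem:sums}(a) the download is
\begin{equation}
  \bigl[1-\bar h(1-y)\bigr]P\,\CPIR^{-1}.
  \label{eq:first}
\end{equation}

The second protocol retrieves what is missing. For $v\leq f$, this is message
$v$ on the residual positions, a string of length $\Lambda_v=\bar h(1-y)P$.
For $v>f$, it is function $v$ on the spare and residual positions, which we
compress to length $\Lambda_v=h_v(1-y)P$. These lengths are nonincreasing.
Cut each string into $n^\mu$ equal parts and form the sums \eqref{eq:sums}
with $(b,d)=(n,\mu)$. The user draws a uniform $\tilde{\bm r}\in\Z_n^\mu$ and
asks database $j$ for all sums with offset $\tilde{\bm r}+j\bm e_v$. This
query is uniform for every $v$. By Lemma~\ref{lem:sums}(a) and (d), the user
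recovers string $v$ with download
\begin{equation}
  \sum_{v=1}^{\mu}\frac{\Lambda_v}{n^{v-1}}
  =(1-y)P\Bigl[\bar h\,\CPIR^{-1}
   +\sum_{v=f+1}^{\mu}\frac{h_v}{n^{v-1}}\Bigr].
  \label{eq:second}
\end{equation}

The two queries seen by a database are independent and uniform, so the
combined protocol is private. Adding \eqref{eq:first} and \eqref{eq:second},
dividing by $P$, and letting first $h_v\to\HH_v$ and then $y\to\eta$ gives
the denominator of \eqref{eq:alln}.\hfill\IEEEQED

\section{Discussion of the Achievable Rates}
\label{sec:discussion}

Write $\DD_0$ for the download per position in \cite[Thm.~2]{Obead19}, that
is,
\begin{equation*}
  \DD_0=\sum_{v=1}^{\mu}\frac{\HH_v}{n^{v-1}}
  -\frac1{n^{\mu-1}}\Bigl[\sum_{v=1}^{\mu}\HH_v-\HH\bigl(X^{[\mu]}\bigr)\Bigr],
\end{equation*}
and write $\DD_1$ and $\DD_2$ for the denominators of \eqref{eq:rate} and
\eqref{eq:alln}. With $\Delta\triangleq\sum_{v\leq k}\HH_v-\HH(X^{[\mu]})$,
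\begin{multline*}
  \DD_0-\DD_1=\sum_{v=k+1}^{\mu}\HH_v
  \Bigl(\frac1{n^{v-1}}-\frac1{n^{\mu-1}}\Bigr)\\
  +\Delta\Bigl(\frac{\tau}{n^k}-\frac1{n^{\mu-1}}\Bigr).
\end{multline*}
Hence Theorem~\ref{thm:main} is a strict improvement whenever \eqref{eq:gap}
holds with $k\leq\mu-2$ and $\Delta\geq0$. The last condition holds if the
first $k$ candidates determine the rest, whether or not they are independent.

In the setting of Theorem~\ref{thm:alln}, with $m=\mu-f$,
\begin{align}
  \DD_0-\DD_2
  &=\sum_{v=f+1}^{\mu}\HH_v\Bigl(\frac{\eta}{n^{v-1}}-\frac1{n^{\mu-1}}\Bigr)
    \nonumber\\
  &\geq\frac{\HH_{f+1}}{n^f}\Bigl(\eta-\frac{m}{n^{m-1}}\Bigr).
  \label{eq:compare}
\end{align}
For $t=2$, \eqref{eq:deltabound} gives $\delta_{f,2}\leq2$, and so
$\eta\geq(1-\HH_{f+1})/2$. The improvement is therefore strict, for every
$n\geq2$, as soon as $2m<(1-\HH_{f+1})n^{m-1}$. The excess
$\DD_0-\CPIR^{-1}$ is at most $2n^{-f}$, so the gain is small in absolute
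terms. Its significance is that the excess is removed completely when
$\eta=1$.

The two terms of \eqref{eq:deltabound} explain the threshold
\eqref{eq:threshold}. The first is the overhead of serving each group from
$t$ databases. The second arises because, under \eqref{eq:queryinner}, a cell
is plain at $\tau$ databases on average, although one would be enough to
cancel the outer sums. Taking $t$ of order $\sqrt n$ balances the two. We do
not claim that this threshold is necessary. Note also that \eqref{eq:gap}
fails for $k\leq\mu-2$ if $\HH_k=\HH_{k+1}$. In particular, we obtain nothing
new when all candidates have the same entropy, as in \cite{Daehli24}.

\section{Special Case: Private Monomial Computation}
\label{sec:pmc}

As in \cite{Obead19}, the candidates in PMC are the $f$ messages together
with any set of nonconstant monomials in them of degree at most $g$. Define
\begin{equation*}
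  \psi(p)\triangleq-p\log_qp-(1-p)\log_q\frac{1-p}{q-1}
\end{equation*}
and $h^*_q\triangleq\psi\bigl((2q-1)/q^2\bigr)$.

\begin{corollary}
  \label{cor:pmc}
  We have $h^*_q<1$. For every $f$, every $g$, and every
  $n\geq4/(1-h^*_q)^2$, the capacity of PMC over $\F_q$, with the messages
  among the candidates, is $\HH_{\min}\CPIR$. Over $\F_2$ this holds for all
  $n\geq93$, and over $\F_3$ for all $n\geq409$.
\end{corollary}

\begin{IEEEproof}
  The converse is Theorem~\ref{thm:converse}. A power of a single message can
  be computed by retrieving that message, so such powers need no separate
  treatment. If there are no other monomials, PIR attains the bound. A
  monomial in $d\geq2$ distinct variables vanishes with probability
  \begin{equation*}
    p=1-\Bigl(1-\frac1q\Bigr)^d\geq\frac{2q-1}{q^2}>\frac1q.
  \end{equation*}
  Its entropy is at most $\psi(p)$. Since $\psi$ is strictly decreasing on
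  $[1/q,1]$ and $\psi(1/q)=1$, this is at most $h^*_q<1$.
  Corollary~\ref{cor:capacity} now gives download $\CPIR^{-1}$ per position.
  Finally, $h^*_2<0.81128$ and $h^*_3<0.90572$, and
  \begin{align*}
    \frac{0.81128}{9}+\frac{9}{92}&<1-0.81128,\\
    \frac{0.90572}{19}+\frac{19}{408}&<1-0.90572.
  \end{align*}
  Thus \eqref{eq:sufficient} holds with $t=10$ for $q=2$ and $n\geq93$, and
  with $t=20$ for $q=3$ and $n\geq409$.
\end{IEEEproof}

This complements \cite{Yakimenka20}, where $n$ is arbitrary and the capacity
is found in the limit $q\to\infty$. Particular sets of monomials need fewer
databases. Over $\F_2$, three messages and their three pairwise products
satisfy \eqref{eq:gap} with $t=15$ for all $n\geq15$. A binary monomial in at
least five distinct variables has entropy below $0.21$, so by
Remark~\ref{rem:cases} three databases suffice for the messages together with
all such monomials.

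For smaller $n$, apply Theorem~\ref{thm:alln} to the messages and the
monomials in at least two variables. By \eqref{eq:deltabound}, the best $t$
gives
\begin{equation}
  \eta\geq\min\biggl\{1,\ \max_{s\in[n-1]}
  \frac{1-h^*_q}{h^*_q/s+s/(n-1)}\biggr\}
  \label{eq:etapmc}
\end{equation}
for all $f$ and $g$. Table~\ref{tab:eta} lists this bound. The numerical
comparison in \cite[Sec.~V]{Obead19} uses $q=3$, $n\in\{3,5\}$, and
$g\in\{2,3\}$. There $m\geq\binom f2$, so $f\geq4$ implies
$m/n^{m-1}\leq6/243<0.067$. By \eqref{eq:compare}, every rate with $f\geq4$
in that comparison is strictly improved.

\begin{table}[t]
  \centering
  \caption{The lower bound \eqref{eq:etapmc} on $\eta$ for PMC, rounded down.
  The value $1$ means that the capacity is achieved.}
  \label{tab:eta}
  \setlength{\tabcolsep}{4.5pt}
  \begin{tabular}{cccccccc}
    \toprule
    $n$ & $2$ & $3$ & $5$ & $10$ & $25$ & $93$ & $409$\\
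    \midrule
    $\F_2$ & $0.104$ & $0.143$ & $0.208$ & $0.312$ & $0.510$ & $1$ & $1$\\
    $\F_3$ & $0.049$ & $0.067$ & $0.098$ & $0.148$ & $0.242$ & $0.475$ & $1$\\
    \bottomrule
  \end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}

We gave a PC scheme in which the functions that follow a large enough entropy
gap are carried on the answers for the functions that precede it. When the
candidates are the messages and any number of functions of entropy at most
$h<1$, the scheme achieves the capacity for $n\geq4/(1-h)^2$ as the message
size grows. With the messages among the candidates, this settles PMC over
every fixed field for sufficiently many databases. Our results do not
determine the PMC capacity for small $n$ in general, nor the capacity with
several additional functions of which at least one is uniform.

\end{document}
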